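# The number of components of the maximum likelihood Gaussian mixture for bounded data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many components are selected when a mixture of Gaussians with fixed variance $\sigma^2$ is fitted to bounded data by unconstrained maximum likelihood. With infinite data, this is also the number of clusters in deterministic annealing and of reproduction points in rate–distortion theory. It was known to lie between the orders $\sigma^{-1}$ and $\sigma^{-2}$. For $n\ge\sigma^{-4}$ samples from any positive analytic density on $[-1,1]$, we prove that its order is $\sigma^{-1}\min\{\sqrt{\log n},\sigma^{-1/3}\}$ with high probability. Two further results complete the picture: 1) before saturation, the count is asymptotic to $\sqrt{\log(n\sigma)}/(\pi\sigma)$, whatever the shape of the density, and 2) the saturated law $\sigma^{-4/3}$ holds throughout every Gevrey class of index below two and fails in every class of index above two.

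## 1 Introduction

Gaussian mixtures are a basic model for clustering and density estimation. The number of components is usually fixed in advance or chosen with a penalty. The nonparametric maximum likelihood estimator (NPMLE) of Kiefer & Wolfowitz (1956) does neither: it maximizes the likelihood over all mixing distributions. Its solution is nevertheless a finite mixture, so maximum likelihood selects a model size by itself. We ask what that size is.

Earlier work gives upper bounds. Lindsay (1983) showed that $n$ samples need at most $n$ components. For data in $[-1,1]$ and components of variance $\sigma^2$, Polyanskiy & Wu (2020) proved the bound $O(\sigma^{-2})$, regardless of $n$. In the other direction, order $\sigma^{-1}$ components are needed merely to cover the interval. The population problem is the quadratic rate–distortion problem, whose solution has been known to be discrete since Fix (1978). To our knowledge, its growth rate has remained open even for uniform data.

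The difficulty is that the count depends on exponentially small effects. Components with spacing $\Delta\ll\sigma$ reproduce a flat density up to an error $\exp(-\Theta(\sigma^2/\Delta^2))$. Mixtures of very different sizes therefore have almost the same likelihood.

This paper works with the optimality condition locally. Two things prevent the components from becoming dense: roughness of the data, including sampling noise, and the endpoints of the interval. We bound each effect from both sides.

Our contributions are the following:

- We determine the order of the number of components for samples from a smooth positive density, and for the density itself.
- We find the exact leading constant when sampling noise is the limiting effect.
- We locate the smoothness threshold for the exponent $4/3$, and determine the smallest possible exponent beyond it.

## 2 Related works

Work on the size of discrete optimal mixtures falls into two groups, one maximizing likelihood and the other mutual information. In the first, discreteness was established for the NPMLE (Lindsay, 1983), for rate–distortion solutions (Fix, 1978; Rose, 1994), and for decisions under information constraints (Jung et al., 2019). The closest quantitative result is the bound of Polyanskiy & Wu (2020), obtained by counting zeros of an entire function. The second group studies the optimal input of a Gaussian channel with amplitude limit $A$. Dytso et al. (2020) bounded its support size by $O(A^2)$. Wang et al. (2025) proved a lower bound of order $A\sqrt{\log A}$, building on the approximation bounds of Ma et al. (2024). Our lower bound uses their principle that a mixture close to a smooth density must have many atoms. Mattingly et al. (2018) and Abbott & Machta (2019) predicted the order $A^{4/3}$, and the latter expected it to extend to related problems, including decisions under information constraints. For the channel, Firdaus et al. (2026) proved the $A^{4/3}$ lower bound, and two recent preprints (arXiv:2612.08808; arXiv:2612.10235) give the support asymptotics. Our proofs do not use these channel results. **We determine the count for the likelihood problem, where it also depends on the sample size and on the data density.**

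## 3 Preliminary

Let $\phi$ be the standard normal density and $\phi_x(y)=\phi(y-x)$. Let $\rho$ be a probability density on $[-1,1]$, let $P_\infty$ be its law, and let $P_n$ be the empirical law of $n$ independent samples. The NPMLE is a probability measure $\Pi$ maximizing
$$
\int\log\left(\int\frac1\sigma\,\phi\Big(\frac{y-\theta}{\sigma}\Big)\,d\Pi(\theta)\right)dP_n(y).
$$
Moving outside mass to the nearest endpoint increases the likelihood. Thus a maximizer exists by weak compactness, and every maximizer is supported in $[-1,1]$. We write $K_n(\sigma)$ for its number of atoms. Our bounds hold for every maximizer.

We rescale to unit variance. Put $A=1/\sigma$ and $I=[-A,A]$. Let $Q$ and $\mu$ be the images of $P_n$ and $\Pi$ under $y\mapsto Ay$, each multiplied by $A$. For $n=\infty$, the density of $Q$ on $I$ is $\rho_A(y)=\rho(y/A)$. Define
$$
p=\phi*\mu,\qquad dr=\frac{dQ}{p},\qquad b=\phi*r,\qquad g=1-b .
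$$
Differentiating the likelihood toward a point mass gives the optimality condition (Lindsay, 1983):
$$
g\ge0\ \text{ on }\mathbb R,\qquad g=0\ \text{ on }\operatorname{supp}\mu. \tag{1}
$$
The function $g$ is entire and tends to $1$ at $\pm\infty$. Hence $\mu$ has finitely many atoms $x_1<\dots<x_K$, and $g'$ also vanishes at each of them.

The positive constants $c,C$ may change between lines. They depend only on $a$ in Section 4.1, and only on $\rho$ and $s$ in Section 4.2.

## 4 Component bounds

We first give deterministic bounds for a data measure that is close to a Gaussian mixture on $I$. We then apply them to samples from a smooth density.

### 4.1 Component bounds for regular data

Fix $a\in(0,1]$.

**Definition 4.1.** (Regular data) Let $0\le\varepsilon\le a/2$. A measure $Q$ on $I$ is *$\varepsilon$-regular* if there is a $1$-Lipschitz function $m:\mathbb R\to[a,1/a]$ such that
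$$
\Big|Q(J)-\int_J\phi*m\Big|\le\varepsilon
$$
for every interval $J\subset I$ of length at most one.

We measure the roughness of $Q$ at location $x$ and frequency $\xi$ by
$$
\widehat Q(x,\xi)=\int\phi(y-x)e^{i\xi y}\,dQ(y).
$$

**Theorem 4.2.** *Let $Q$ be $\varepsilon$-regular, let $\mu$ satisfy (1), and let $A\ge C$.*

1. *If $[x-D,x+D]\subset I$, $D\ge C$ and $\varepsilon\le\exp(-D^{2/3})$, then there is an atom within $CD^{-1/3}$ of $x$.*
2. *If $\xi\ge C$ and $|\widehat Q(x,\xi)|>e^{-\xi^2/9}$, then $[x-\xi,x+\xi]$ contains fewer than $50\xi^2$ atoms.*
3. *If $\varepsilon\le\exp(-CA^{2/3})$, then every interval of length $A^{1/3}$ contains at most $CA^{2/3}$ atoms.*

*Remark 4.3.* Part 3 includes $\varepsilon=0$. Even data that agree exactly on $I$ with a continuous mixture produce only $O(A^{4/3})$ atoms. The truncation at the endpoints limits the number of atoms throughout the interval.

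### 4.2 Component bounds for samples from a smooth density

**Assumption 4.4.** (Gevrey index $s>1$) The density $\rho$ extends to a function on $\mathbb R$ with $\inf\rho>0$ and $\sup|\rho^{(j)}|\le B^{j+1}(j!)^s$ for some $B$ and all $j\ge0$.

Set $\gamma=\min\{1/3,\,1/(2s-1)\}$. In Theorems 4.5 and 4.7, $\sigma$ is sufficiently small and $\sigma^{-4}\le n\le\infty$. Their conclusions hold with probability at least $1-Cn^{-1/8}$, and deterministically if $n=\infty$.

**Theorem 4.5.** *Under Assumption 4.4 with $s<2$,*
$$
\frac c\sigma\min\{\sqrt{\log n},\sigma^{-1/3}\}\le K_n(\sigma)\le\frac C\sigma\min\{\sqrt{\log n},\sigma^{-1/3}\}.
$$
*In particular, $K_\infty(\sigma)=\Theta(\sigma^{-4/3})$.*

When the first term in the minimum is much smaller than the second, we can identify the constant.

**Theorem 4.6.** *Under Assumption 4.4, let $\sigma\to0$ with $n\ge\sigma^{-4}$ and $\log n=o(\sigma^{-2\gamma})$. Then*
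$$
\frac{\sigma K_n(\sigma)}{\sqrt{\log(n\sigma)}}\longrightarrow\frac1\pi\qquad\text{in probability.}
$$

The next result shows that the threshold two in Theorem 4.5 cannot be raised.

**Theorem 4.7.** *Let $s\ge2$. Under Assumption 4.4,*
$$
K_n(\sigma)\ge\frac c\sigma\min\{\sqrt{\log n},\sigma^{-1/(2s-1)}\}.
$$
*For each such $s$, there is a density satisfying the assumption for which a matching upper bound holds. For this density, $K_\infty(\sigma)=\Theta(\sigma^{-2s/(2s-1)})$.*

**Proof sketch:** Complete proofs are in Appendices A–F. **Step 1** We test (1) against a localized copy of $\mu-m\,dx$. At distance $D$ from the endpoints, the fitting error is at most about $D\varepsilon+\exp(-cD^{2/3})$, which forces small gaps. **Step 2** Many atoms in one window make $g$ bounded on a complex disc. This is incompatible with roughness of the data in that window. **Step 3** Step 1 bounds the sum of the squared gaps by $CA^{2/3}$. We use this to construct a test function of norm $\exp(CA^{2/3})$ that excludes crowded windows even for perfectly smooth data.

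**Technique novelty:** Zero counting based only on the growth of $g$ stops at $A^2$, because Gaussian mixtures on $I$ can have that many modes (Polyanskiy & Wu, 2020). Step 3 uses the additional fact that the zeros of $g$ include the centers of the mixture defining $g$. The main tool is Lemma D.2. It bounds the angle between two spaces of Gaussians through the squared displacement of their centers, with only a polynomial loss in their dimension.

## 5 Analysis

### 5.1 Densities covered by the theorems

A positive density that is analytic near $[-1,1]$ satisfies Assumption 4.4 for every $s>1$, since a Gevrey cutoff joins it to a constant. Theorems 4.5 and 4.6 thus cover the uniform density, positive polynomials, and truncations of Gaussians and their finite mixtures.

The population result also extends to products of such densities on $[-1,1]^d$. The product of the one-dimensional solutions satisfies (1). It is the only maximizer, because strict concavity determines the fitted density on the cube and analyticity determines it everywhere. For fixed $d$, it has $\Theta(\sigma^{-4d/3})$ atoms.

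### 5.2 Compared with previous bounds

| Result | Data on $[-1,1]$ | Number of components |
|---|---|---|
| Lindsay (1983) | any $n$ points | at most $n$ |
| Polyanskiy & Wu (2020) | any $n$ points | $O(\sigma^{-2})$ |
| Theorem 4.5 | samples, $s<2$ | $\Theta(\sigma^{-1}\min\{\sqrt{\log n},\sigma^{-1/3}\})$ |
| Theorem 4.6 | samples, $\log n=o(\sigma^{-2\gamma})$ | $(1+o(1))\sqrt{\log(n\sigma)}/(\pi\sigma)$ |
| Theorem 4.7 | population, $s\ge2$ | $\Omega(\sigma^{-2s/(2s-1)})$, attained |

The earlier bounds apply to arbitrary data, while ours need a smooth source and are tight. The exponent expected by Abbott & Machta (2019) is correct for analytic sources. It is not universal among infinitely differentiable ones: by Theorem 4.7, every exponent in $(1,4/3]$ occurs.

## 6 Connection to practice

**Choosing the model size.** A fixed-variance mixture can attain the global maximum of the likelihood only if it has enough components. Theorem 4.6 gives this number without requiring the shape of the density: about one component per length $2\pi\sigma/\sqrt{\log(n\sigma)}$.

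**Deterministic annealing.** At temperature $2\sigma^2$, the global optimum of mass-constrained clustering is the NPMLE (Rose, 1994; 1998). For an analytic source, the number of clusters therefore grows as the temperature to the power $-2/3$. Reaching this order from samples requires $\log n$ of order $\sigma^{-2/3}$. For polynomial sample sizes, Theorem 4.6 is the relevant law.

## 7 Future work

Two natural next steps are the leading constant in the saturated regime and the transition at $\log n\asymp\sigma^{-2/3}$. Multivariate densities without product structure appear to need another upper bound, since ours relies on the order of the real line.

## 8 Limitation

We count the atoms of exact maximizers, and approximate maximizers may have fewer. The density must be bounded away from zero, and we have not optimized the condition $n\ge\sigma^{-4}$. For $s\ge2$ we determine the smallest possible population growth rate, but not the largest.

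## 9 Conclusion

For analytic bounded data, maximum likelihood selects a number of components that grows as $\sigma^{-1}\sqrt{\log n}$ and then saturates at order $\sigma^{-4/3}$. Sampling noise governs the first regime, and the endpoints govern the second. Beyond Gevrey index two, the roughness of the density can cause earlier saturation.

## A Basic estimates

Appendices A–D assume the setting of Theorem 4.2. Write
$$
q=\phi*m,\qquad E=Q-1_Iq\,dy,\qquad \nu=\mu-m\,dx,\qquad f=\phi*\nu=p-q.
$$
Then $g=\phi*(dy-dr)$, and
$$
dy-dr=1_{I^c}\,dy+\frac{1_I f\,dy-dE}{p}. \tag{2}
$$
Partition $I$ into intervals with lengths in $[1/2,1]$ and integrate by parts on each. For $u\in C^1(I)$ this gives
$$
\Big|\int u\,dE\Big|\le C\varepsilon\int_I(|u|+|u'|). \tag{3}
$$

**Lemma A.1.**

(a) *Both $r$ and $\mu$ give mass at most $C$ to each unit interval. We have $p,|p'|\le C$ on $\mathbb R$ and $p\ge c$ on $I$. Each point of $I$ is within $C$ of an atom.*

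(b) *We have $|b(x+it)|\le e^{t^2/2}$. If $[x-\xi,x+\xi]$ contains $N$ atoms, then $|g(\zeta)|\le2e^{50\xi^2}3^{-N}$ for $|\zeta-x|\le2\xi$.*

(c) *We have $K\le CA^2$, and $g(z)\ge c$ for some $z\in(x_1,x_K)$.*

*Proof.* (a) Let $J$ be a unit interval. The inequality $b\le1$ at its midpoint gives $r(J)\le C$. By (1),
$$
\mu(J)=\int\Big(\int_J\phi(y-x)\,d\mu(x)\Big)dr(y).
$$
The inner integral is at most $p(y)$, so points within distance $R\ge1$ of $J$ contribute at most their $Q$-mass, which is $O(R)$. The other points contribute at most $\mu(J)/2$ if $R$ is a large constant. Thus $\mu(J)\le C$, which bounds $p$ and $p'$.

If $J\subset I$, then $\int_Jp\,dr=Q(J)\ge a/2$, so $\sup_Jp\ge c$. The bound on $\mu$ and the Gaussian tail now force mass at least $c$ within distance $C$ of $J$. The remaining claims follow.

(b) The first claim follows from $|\phi(y-x-it)|=e^{t^2/2}\phi(y-x)$. For the second, divide $g$ by $\prod(\zeta-x_j)$ over the $N$ atoms and apply the maximum principle on $|\zeta-x|\le10\xi$. Each factor has modulus at least $9\xi$ on the boundary and at most $3\xi$ on the smaller disc.

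(c) For large $A$ we have $g(2A)\ge1/2$. Part (b) with $x=0$ and $\xi=A$ gives $K\le CA^2$, as in Polyanskiy & Wu (2020).

Choose a constant $R$ such that $g(-A-R)\ge1/2$ and $x_1<-A+R$. By (b), the functions $\zeta\mapsto g(\zeta-A)$, over all admissible $A$ and $Q$, form a normal family. Every limit is nonzero at $-R$, so no limit vanishes on $[R,R+1]$. Hence $g\ge c$ somewhere in $[-A+R,-A+R+1]$, which lies in $(x_1,x_K)$ for large $A$. ∎

## B Proof of Theorem 4.2, part 1

Translate the point $x$ to the origin, so that $[-D,D]\subset I$. In this appendix, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, and $\hat u(t)=\int e^{-ity}u(y)\,dy$. For a small constant $\theta>0$, put
$$
\alpha=\theta D^{-4/3},\qquad v(y)=e^{-\alpha y^2/2},\qquad F=vf,\qquad d\nu_1=e^{-\alpha x^2/(2+2\alpha)}\,d\nu .
$$
The first lemma is a weighted energy estimate of Saint-Venant type.

**Lemma B.1.** *For a suitable $\theta$ and all $D\ge C$, we have $\|F\|\le CD\varepsilon+\exp(-cD^{2/3})$.*

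*Proof.* Put $\ell=D^{1/3}$. Let $\delta$ denote any quantity bounded by $\exp(-c_\theta D^{2/3})$ once $D$ is large in terms of $\theta$. Until $\theta$ is fixed, $c$ and $C$ do not depend on it.

For $|\beta-1|\le\alpha$, define $F_\beta(y)=\int\phi(\sqrt\beta\,y-x/\sqrt\beta)\,d\nu_1(x)$. Expanding the exponents gives
$$
F_{1+\alpha}=F,\qquad \tilde F:=F_{1-\alpha}=\frac{\phi*(w\nu)}{v},\qquad\text{where } w(x)=e^{-\alpha x^2/(1-\alpha^2)}.
$$
Moreover,
$$
\hat F_\beta(t)=\beta^{-1/2}e^{-t^2/(2\beta)}\hat\nu_1(t/\beta),\qquad |\hat\nu_1|+|\hat\nu_1'|\le C/\alpha. \tag{4}
$$

We first compare $\tilde F$ with $F$. Set
$$
H(\omega)=e^{-(1+\alpha)\omega^2/2}\hat\nu_1(\omega)=\sqrt{1+\alpha}\,\hat F((1+\alpha)\omega).
$$
With $\omega=t/\beta$, we have $\hat F_\beta(t)=\beta^{-1/2}e^{(1+\alpha-\beta)\omega^2/2}H(\omega)$. Differentiating at fixed $t$,
$$
|\partial_\beta\hat F_\beta(t)|\le Ce^{\alpha\omega^2}\big((1+\omega^2)|H(\omega)|+|\omega||H'(\omega)|\big).
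$$
By (4), the region $|\omega|>\ell$ contributes $\delta$ to the $L^2$ norm. On the rest, $\alpha\omega^2\le1$. Since $f$ is bounded, $\|yF\|\le D\|F\|+\delta$. Integrating in $\beta$ and applying Plancherel's theorem,
$$
\|\tilde F-F\|\le C\alpha(\ell^2+\ell D)\|F\|+\delta\le C\theta\|F\|+\delta. \tag{5}
$$
Splitting the Fourier integral at $\ell$ also gives $\|\tilde F'\|\le\ell\|\tilde F\|+\delta$.

By (1), $\int wg\,d\nu=-\int wgm\le0$. Substituting (2) yields
$$
\int_I\frac{\tilde FF}{p}\le-\int_{I^c}v\tilde F+\int\frac{v\tilde F}{p}\,dE
\le\delta\|\tilde F\|+C\varepsilon\alpha^{-1/4}(\|\tilde F\|+\|\tilde F'\|),
$$
where the last step uses (3) and Cauchy–Schwarz. The left side is at least $c\|F\|^2-\delta-C\|\tilde F-F\|\|F\|$. Fix $\theta$ small enough to absorb the contribution of (5). We obtain $\|F\|^2\le(CD\varepsilon+\delta)\|F\|+\delta$, which proves the lemma. ∎

The second lemma uses a band-limited test function in the style of Logan (1983).

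**Lemma B.2.** *Fix $R>\pi$ and $\lambda>1$. If $D$ and $\kappa$ are large enough and $\|F\|\le e^{-\lambda\kappa^2/2}$, then $[-R/\kappa,R/\kappa]$ contains an atom.*

*Proof.* The first Dirichlet eigenvalue of $(-1/2,1/2)$ is $\pi^2$. Hence there is a real even $\hat\chi\in C_c^\infty(-1/2,1/2)$ with $\|\hat\chi'\|<R\|\hat\chi\|$. The Schwartz function $u=(R^2-x^2)\chi^2$ has positive integral, is nonpositive outside $[-R,R]$, and has Fourier support in $[-1,1]$.

Suppose the interval contains no atom. Since $m$ is Lipschitz,
$$
\int u(\kappa x)\,d\nu_1(x)\le-\frac1\kappa\Big(m(0)\int u-O(1/\kappa)\Big).
$$
By Parseval's identity and (4), the left side has modulus $O(e^{(1+\alpha)\kappa^2/2}\|F\|)$. Once $\alpha\le(\lambda-1)/2$, this is $o(1/\kappa)$, a contradiction. ∎

If $\varepsilon\le\exp(-D^{2/3})$, Lemma B.1 lets us take $R=4$, $\lambda=2$ and $\kappa=cD^{1/3}$. This proves part 1. ∎

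## C Proof of Theorem 4.2, part 2

Translate the window to $[-\xi,\xi]$, and suppose it contains at least $50\xi^2$ atoms. Lemma A.1(b) gives $|b|\le3$ on the disc of radius $2\xi$. Since $dQ=p\,dr$,
$$
\widehat Q(0,\xi)=\int M(x)\,d\mu(x),\qquad M(x)=\int\phi(y)\phi(y-x)e^{i\xi y}\,dr(y).
$$
We have the identity
$$
\int\phi(y-x)e^{ity}\,dr(y)=e^{itx-t^2/2}\,b(x+it). \tag{6}
$$
Write $\phi(y)=(2\pi)^{-1/2}\mathbb Ee^{iZy}$ with $Z$ standard normal. Then
$$
|M(x)|\le\mathbb E\big[e^{-(\xi+Z)^2/2}\,|b(x+i(\xi+Z))|\big].
$$
The integrand is always at most one. It is at most $3e^{-\xi^2/8}$ when $|x|\le\xi$ and $|Z|\le\xi/2$. Thus $|M(x)|\le5e^{-\xi^2/8}$ for $|x|\le\xi$.

For all $x$, completing the square gives $|M(x)|\le Ce^{-x^2/4}$. Lemma A.1(a) now yields $|\widehat Q(0,\xi)|\le C\xi e^{-\xi^2/8}$. For large $\xi$, this contradicts the hypothesis. ∎

## D Proof of Theorem 4.2, part 3

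In this appendix, $\langle u,v\rangle=\int_Iuv/p$ and $\|\cdot\|$ is the associated norm. Euclidean norms are written $|\cdot|$. We use three published facts.

- **Total positivity** (Karlin, 1968). For strictly increasing tuples $X,W$, we have $\det[e^{x_iw_j}]>0$. If $\lambda$ is a nonzero signed measure with compact support, the number of real zeros of $\phi*\lambda$, with multiplicity, is at most the number of sign changes of $\lambda$.
- **Concentration** (Bobkov & Ledoux, 2000, with Herbst's argument). Suppose a probability density on an open convex set has log-Hessian at most $-\mathrm{Id}$. Then $\mathbb Ee^{t(\Lambda-\mathbb E\Lambda)}\le e^{t^2L^2/2}$ for every $L$-Lipschitz $\Lambda$ and real $t$.
- **Markov inequality** (Erdélyi, 2007). For real $c_j,\lambda_j$, the sum $P(t)=\sum_{j=1}^Nc_je^{\lambda_jt}$ satisfies $\sup_{[0,1]}|P'|\le C(N^2+\sum_j|\lambda_j|)\sup_{[0,1]}|P|$.

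Let $u$ be a combination of at most $N+3$ Gaussians with centers in $[-A-1,A+1]$. On a unit interval $[y_0,y_0+1]\subset I$, the function $e^{t^2/2}u(y_0+t)$ is an exponential sum. By the Markov inequality, its modulus exceeds half its maximum on an interval of length $c(N+A)^{-2}$. Consequently,
$$
\sup_I|u|\le C(N+A)\|u\|,\qquad \sup_I|u'|\le C(N+A)^3\|u\|. \tag{7}
$$

**Lemma D.1.** *On increasing tuples, $\Phi(X,W)=\log\det[e^{x_iw_j}]$ is concave in $W$, and $\nabla_X\nabla_W\Phi$ has operator norm at most one.*

*Proof.* Insert a row $x_i'$ just after $x_i$ and a column $w_j'$ just after $w_j$. All ordered minors are positive, so the Desnanot–Jacobi identity gives
$$
\Phi(x_i,w_j)+\Phi(x_i',w_j')\ge\Phi(x_i,w_j')+\Phi(x_i',w_j),
$$
where unchanged arguments are omitted. Hence $\partial_{x_i}\partial_{w_j}\Phi\ge0$. Likewise, the three-term Plücker relation for the columns $w_i<w_i'<w_j<w_j'$ gives $\partial_{w_i}\partial_{w_j}\Phi\ge0$ for $i\ne j$.

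Translating all coordinates shows that $\sum_j\partial_{w_j}\Phi=\sum_ix_i$ and $\sum_i\partial_{x_i}\Phi=\sum_jw_j$. Thus $\nabla_W^2\Phi$ has zero row sums and nonnegative off-diagonal entries, so it is negative semidefinite. The mixed Hessian is doubly stochastic, so its norm is at most one. ∎

For a strictly increasing tuple $X$, let $U_X=\operatorname{span}\{\phi_x:x\in X\}$ and $U_X^0=\{u\in U_X:u(\pm A)=0\}$. For spaces $U,V$ of equal dimension with orthonormal bases $(e_i),(e_j')$, put $\cos(U,V)=|\det\langle e_i,e_j'\rangle|$. This is the product of the singular values of the orthogonal projection $P_U:V\to U$. Each is at most one, so
$$
\|P_Uv\|\ge\cos(U,V)\|v\|\qquad(v\in V). \tag{8}
$$

**Lemma D.2.** *Let $X$ be a strictly increasing $N$-tuple in $(-A-1,A+1)$, and put $X^+=(-A-1,X,A+1)$. For every strictly increasing $(N+2)$-tuple $Y$,*
$$
\cos(U_X,U_Y^0)\ge c(N+A)^{-4}\exp(-2|X^+-Y|^2).
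$$

*Proof.* **Step 1: the case $Y=X^+$.** Within $U_{X^+}$, let $\mathcal N$ be the orthogonal complement of $U_X$, with orthonormal basis $e_1,e_2$. The orthogonal complement of $U_{X^+}^0$ is spanned by the vectors $d_\pm$ defined by $\langle u,d_\pm\rangle=u(\pm A)/\sqrt{p(\pm A)}$. By (7), $\|d_\pm\|\le C(N+A)$. Complementary minors of an orthogonal matrix have equal modulus, so
$$
\cos(U_X,U_{X^+}^0)=\cos(\mathcal N,\operatorname{span}\{d_+,d_-\})\ge\frac{|\det\langle e_i,d_\pm\rangle|}{C(N+A)^2}. \tag{9}
$$

The operator $\mathcal Du=u'+yu$ satisfies $\mathcal D\phi_x=x\phi_x$. Also $p'/p=\bar x(y)-y$, where $\bar x(y)\in I$ is a weighted mean of the atoms. For $e\in\mathcal N$, it follows that
$$
\mathcal B(e):=\langle e,d_+\rangle^2-\langle e,d_-\rangle^2=\int_I(e^2/p)'=2\langle\mathcal De,e\rangle-\langle(y+\bar x)e,e\rangle .
$$
Let $e_\pm$ be the normalized projection of $\phi_{\pm(A+1)}$ onto $\mathcal N$. Since $\mathcal D$ preserves $U_X$, we have $\langle\mathcal De_\pm,e_\pm\rangle=\pm(A+1)$. Since $|y+\bar x|\le2A$, we get $\pm\mathcal B(e_\pm)\ge2$.

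The form $\mathcal B$ therefore has one eigenvalue at least $2$ and one at most $-2$. Its determinant is $-(\det\langle e_i,d_\pm\rangle)^2$, so the numerator in (9) is at least $2$.

**Step 2: moving the centers.** Write $\Psi_X(W)=\det[\phi(w_j-x_i)]$. On the convex set $\{-A<w_1<\dots<w_N<A\}$, consider the positive functions
$$
S_0=\Psi_X(W),\qquad S_1=\Psi_{X^+}(-A,W,A),\qquad S_2=\Psi_Y(-A,W,A).
$$
Up to constant factors, these are the determinants $\det[u_i(w_j)]$ of bases of $U_X$, $U_{X^+}^0$ and $U_Y^0$. For the last two, extend the basis by two vectors and note that the resulting matrix is block triangular.

Let $(\cdot,\cdot)$ and $\|\cdot\|_*$ denote the inner product and norm for the measure $\prod_jdw_j/p(w_j)$ on this set. By Andréief's identity, the cosine between two of the spaces is $(S_i,S_j)/(\|S_i\|_*\|S_j\|_*)$.

By Lemma D.1, $\Lambda=\log(S_2/S_1)$ is Lipschitz with constant $L=|X^+-Y|$. The same lemma gives $\nabla^2\log S_1^2\preceq-2\,\mathrm{Id}$. Since $e^{y^2/2}p(y)$ is a positive sum of exponentials, $(\log p)''\ge-1$. The density proportional to $S_1^2/\prod_jp(w_j)$ thus has log-Hessian at most $-\mathrm{Id}$. Concentration with $t=\pm2$ gives
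$$
\|S_2\|_*\,\|S_1e^{-\Lambda}\|_*\le e^{2L^2}\|S_1\|_*^2.
$$
Two applications of Cauchy–Schwarz yield
$$
(S_0,S_1)^2\le(S_0,S_2)(S_0,S_1e^{-\Lambda})\le e^{2L^2}(S_0,S_2)\frac{\|S_0\|_*\|S_1\|_*^2}{\|S_2\|_*}.
$$
Hence $\cos(U_X,U_Y^0)\ge e^{-2L^2}\cos(U_X,U_{X^+}^0)^2$, and Step 1 completes the proof. ∎

**Lemma D.3.** *Suppose $\varepsilon\le\exp(-A^{2/3})$. Fix consecutive atoms $x_j,x_{j+1}$, and take $z$ from Lemma A.1(c). There is a function*
$$
\psi\in\phi_z+\operatorname{span}\{\phi_{x_i},\phi_{x_i}':1\le i\le K\}
$$
*with $\psi\le0$ outside $I$ and $\|\psi\|+\sup_I(|\psi|+|\psi'|)\le\exp(CA^{2/3})$. Moreover, $h(x)=\langle\psi,\phi_x\rangle$ is nonnegative on $\mathbb R$ and vanishes at every atom other than $x_j,x_{j+1}$.*

*Proof.* By part 1 and Lemma A.1(a), the gap containing a point $x$ has length at most $C(1+A-|x|)^{-1/3}$. Integrating this bound gives
$$
\sum_i(x_{i+1}-x_i)^2\le CA^{2/3}. \tag{10}
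$$

**Construction.** Take a small $\tau>0$. Let $X$ consist of the pairs $x_i,x_i+\tau$ for $i\notin\{j,j+1\}$, so that $N=2K-4$. Let $Y$ consist of $x_1$, $x_K$, and the pairs $x_i,x_i+\tau$ for $1<i<K$.

The first and last coordinates of $X^+$ and $Y$ differ by at most $C$. Every other difference is a single gap, and each gap occurs at most four times. By (10), Lemma D.2 and $K\le CA^2$, we have $\cos(U_X,U_Y^0)\ge\exp(-CA^{2/3})$.

Choose $\psi_0=\phi_z-c_1\phi_{x_1}-c_2\phi_{x_K}$ vanishing at $\pm A$. This linear system has diagonal entries at least $c$ and off-diagonal entries tending to zero as $A\to\infty$. Thus $\|\psi_0\|\le C$. By (8), we can subtract an element of $U_Y^0$ to obtain $\psi_\tau$ with
$$
\psi_\tau\perp U_X,\qquad \psi_\tau(\pm A)=0,\qquad \|\psi_\tau\|\le\exp(CA^{2/3}).
$$

**Signs.** The function $\psi_\tau$ has at least $N$ sign changes in $(-A,A)$. Otherwise some element of $U_X$ would change sign at exactly the same points, contradicting orthogonality. With $\pm A$, this gives $N+2$ zeros for a combination of $N+3$ Gaussians. By total positivity, there are no other zeros, all zeros are simple, and the coefficients alternate in sign.

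The coefficient at $z$ is $1$, and $Y$ has an odd number of points on each side of $z$. Both extreme coefficients are therefore negative. Hence $\psi_\tau<0$ outside $I$, and $\psi_\tau>0$ just inside each endpoint.

The function $h_\tau=\phi*(1_I\psi_\tau/p)$ has at most $N$ zeros and vanishes on $X$. Its zeros are thus exactly the points of $X$, and they are simple. It is positive for large $x$, where the last sign interval of $1_I\psi_\tau$ dominates. So $h_\tau\ge0$ outside the intervals $(x_i,x_i+\tau)$.

**Limit.** Express $\psi_\tau-\phi_z$ using $\phi_{x_i}$ and $(\phi_{x_i+\tau}-\phi_{x_i})/\tau$. As $\tau\to0$, these functions converge to a linearly independent family on $I$. The norm bound keeps the coefficients bounded, so they converge along a subsequence. The sign conditions, the zeros of $h_\tau$ at the retained atoms, and (7) all pass to the limit. ∎

*Proof of part 3.* Suppose an interval $J$ of length $\ell=A^{1/3}$ contains $M+2$ atoms, with $M\ge e^3\ell^2$. Apply Lemma D.3 to two consecutive ones. Since $g$ and $g'$ vanish at all atoms, (2) gives
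$$
g(z)=\int\psi\,(dy-dr)=\int_{I^c}\psi+\int h\,d\mu-\int hm-\int\frac\psi p\,dE .
$$
The first and third terms on the right are nonpositive. By (3) and Lemma A.1,
$$
c\le h(x_j)+h(x_{j+1})+\varepsilon\exp(CA^{2/3}).
$$

The Hermite identity $\int(\phi^{(M)})^2/\phi=M!$ gives $|h^{(M)}|\le C\sqrt{M!}\,\|\psi\|$. Since $h$ has $M$ zeros in $J$, the interpolation remainder formula yields
$$
\sup_J|h|\le C\|\psi\|\frac{\ell^M}{\sqrt{M!}}\le C\|\psi\|\Big(\frac{e\ell^2}{M}\Big)^{M/2}\le C\|\psi\|e^{-M}.
$$
Therefore $1\le\exp(C_0A^{2/3})(e^{-M}+\varepsilon)$, where $C_0$ depends only on $a$. If $\varepsilon\le\exp(-(C_0+1)A^{2/3})$, this forces $M\le CA^{2/3}$. ∎

## E Proof of Theorem 4.5 and Theorem 4.7

**Lemma E.1.** *Under Assumption 4.4, there is $a>0$ such that, for large $A$, some $1$-Lipschitz $m:\mathbb R\to[a,1/a]$ satisfies*
$$
\sup|\phi*m-\rho_A|\le\exp(-cA^{2/(2s-1)}).
$$

*Proof.* Put $m_t=\sum_{j<J}(-t/2)^j\rho_A^{(2j)}/j!$ and $m=m_1$. Let $\mathcal H_t$ denote convolution with $N(0,t)$. The derivative telescopes:
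$$
\partial_t\mathcal H_tm_t=\frac{(-t/2)^{J-1}}{2(J-1)!}\,\mathcal H_t\rho_A^{(2J)}.
$$
The error is thus at most $e_J$, where
$$
e_j=\frac{\sup|\rho_A^{(2j)}|}{2^jj!}\le B\Big(\frac{Cj^{2s-1}}{A^2}\Big)^j .
$$
Take $J=\lfloor cA^{2/(2s-1)}\rfloor$ with $c$ small, so that $e_j\le Be^{-j}$ for $j\le J$. For each fixed $j\ge1$, $e_j\to0$ as $A\to\infty$. Dominated convergence gives $\sup|m-\rho_A|\to0$. Applying the same estimates to $\rho'$, with a smaller $c$ if necessary, gives $|m'|\le C/A$. ∎

For finite $n\ge A^4$, put
$$
k=\sqrt{\log(n/A)},\qquad \eta=e^{-k^2/2}=\sqrt{A/n}.
$$
Note that $\frac34\log n\le k^2\le\log n$. Write $Q_\infty$ for the rescaled population measure.

**Lemma E.2.** *With probability at least $1-Cn^{-1/8}$:*

(a) *$|Q(J)-Q_\infty(J)|\le Ck\eta$ for all intervals $J$ of length at most one;*

(b) *every interval of length $k$ contains at most $Ck^2$ atoms, and $K\le CAk$.*

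*Proof.* The number of samples in an interval of length at most two is binomial with mean at most $Cn/A$. Apply Bernstein's inequality and a union bound to such intervals with endpoints on a grid of mesh $1/n$. Sandwiching other intervals between grid intervals proves (a) with probability at least $1-1/n$. On this event, $Q$ is $\varepsilon$-regular with
$$
\varepsilon=Ck\eta+\exp(-cA^{2/(2s-1)}). \tag{11}
$$

For (b), put $\xi=3\sqrt{\log n}$. If $\xi\ge A$, use $K\le CA^2$. Otherwise cover $I$ by $O(A/\xi)$ windows $[x-\xi,x+\xi]\subset I$. For the rescaled samples $y_i$,
$$
\operatorname{Re}\widehat Q(x,\xi)=\frac An\sum_iV_i,\qquad V_i=\phi(y_i-x)\cos(\xi y_i).
$$
The $V_i$ are bounded, with $\mathbb EV_i^2\ge c/A$ and $|\mathbb EV_i|\le C/A$. Their variance is therefore at least $c/A$. The Berry–Esseen theorem gives $\mathbb P(|\sum_iV_i|\le1)\le C\sqrt{A/n}$.

Except with probability $CA^{3/2}n^{-1/2}\le Cn^{-1/8}$, every window thus satisfies $|\widehat Q(x,\xi)|>1/n=e^{-\xi^2/9}$. Apply Theorem 4.2(2). ∎

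For $n=\infty$, (11) holds without its first term.

**Lower bounds.** Apply Theorem 4.2(1) at every $x\in[-A/2,A/2]$, with $D=\min\{A/2,(\log(1/\varepsilon))^{3/2}\}$. By (11),
$$
K\ge cAD^{1/3}\ge cA\min\{\sqrt{\log n},A^\gamma\}.
$$
This is the lower bound in both theorems.

**Upper bound in Theorem 4.5.** If $s<2$, then $2/(2s-1)>2/3$. When $\log n\ge C'A^{2/3}$ for a sufficiently large $C'$, (11) satisfies the hypothesis of Theorem 4.2(3). Covering $I$ by $O(A^{2/3})$ intervals gives $K\le CA^{4/3}$. For smaller $n$, use Lemma E.2(b). ∎

**The example in Theorem 4.7.** Take
$$
\rho(t)\propto1+\lambda\sum_{j\ge0}\exp(-2^{j/s})\cos(2^jt),
$$
where $\lambda>0$ is small enough that the right side is at least $1/2$. Assumption 4.4 holds because
$$
\sum_j2^{jl}e^{-2^{j/s}}\le C\sup_{\omega>0}\omega^le^{-\omega^{1/s}/2}\le C(2s)^{sl}(l!)^s.
$$

Choose $j$ so that $\xi=2^j/A$ lies in $[100A^\gamma,200A^\gamma)$, where now $\gamma=1/(2s-1)$. Then $2^{j/s}=(A\xi)^{1/s}\le\xi^2/100$. All other frequencies of $\rho_A$ are at distance at least $\xi/2$ from $\xi$. If $[x-\xi,x+\xi]\subset I$, truncating the Gaussian integral to $I$ costs at most $Ce^{-\xi^2/2}$. Hence
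$$
|\widehat Q_\infty(x,\xi)|\ge ce^{-\xi^2/100}-Ce^{-\xi^2/8}>2e^{-\xi^2/9}.
$$
If $\log n\ge\xi^2$, Lemma E.2(a) and integration by parts give $|\widehat Q-\widehat Q_\infty|\le C\xi k\eta\le C\xi e^{-\xi^2/4}$. Theorem 4.2(2) then applies to every window, so $K\le CA\xi$. This includes $n=\infty$. If $\log n<\xi^2$, use Lemma E.2(b). ∎

## F Proof of Theorem 4.6

We work on the event of Lemma E.2. Here $k\to\infty$ and $k=o(A^\gamma)$, so $\varepsilon\le Ck\eta$ and $\sup|q-\rho_A|\le\eta^2$.

Let $D=C'k^3=o(A)$, with $C'$ large enough that the exponential term in Lemma B.1 is at most $\eta$. Put $I_j=[-A+jD,A-jD]$. Centered at any point of $I_1$, that lemma gives
$$
\|F\|_{L^2(\mathbb R)}\le Ck^4\eta. \tag{12}
$$
Fix $\tau\in(0,1/2)$.

**Lower bound.** By (12), Lemma B.2 applies with $R=\pi+\tau$, $\kappa=(1-\tau)k$ and $\lambda=1/(1-\tau)$. Each point of $I_1$ is therefore within $R/\kappa$ of an atom, and
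$$
K\ge(1-o(1))\frac{1-\tau}{\pi+\tau}\,Ak. \tag{13}
$$

**Upper bound.** We estimate $g$ on the lines at heights $t=(1+\tau)k$ and $T=(1+2\tau)k$, and then count zeros.

**Step 1: the fitting error in a strip.** Apply Fourier inversion to $F$, using (12) for frequencies up to $k$ and (4) for larger frequencies. Since $\alpha k^2\le1$ and $\alpha^{-1}\le k^C$, we obtain
$$
|f(y+iu)|\le k^C\eta\,e^{k|u|},\qquad |f'(y)|\le k^C\eta\qquad(y\in I_1,\ |u|\le k/2). \tag{14}
$$
Define $\Gamma(x,\omega)=\int\phi(y-x)e^{i\omega y}(dy-dr)$. By (6),
$$
|g(x+i\omega)|=e^{\omega^2/2}|\Gamma(x,\omega)|.
$$
We always have $|\Gamma|\le2$. Equations (2), (3) and (14) improve this to
$$
|\Gamma(x,\pm T)|\le k^C\eta\qquad(x\in I_2). \tag{15}
$$

**Step 2: a lower bound at height $t$.** On $I_1$, the function $1/p-1/q=-f/(pq)$ and its derivative have modulus at most $k^C\eta$. For $x\in I_2$, it follows that
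$$
\Gamma(x,t)=\int_I\frac{\phi_xe^{ity}f}{q}\,dy-\int\frac{\phi_xe^{ity}}{q}\,dE+O(k^C\eta^2). \tag{16}
$$

To bound the first integral, let $P$ be the Taylor polynomial of $\rho_A$ at $x$ of degree $\lceil k^2\rceil-1$. On the disc $|\zeta-x|\le3k$, its $j$th term is at most $B(3Bkj^{s-1}/A)^j$. Since $k^{2s-1}=o(A)$, the expression in parentheses tends to zero uniformly for $j\le\lceil k^2\rceil$. Thus $|P|\ge c$ on the disc. The Lagrange remainder gives $|P-q|\le C\eta^2$ on its real diameter.

Restrict the first integral to $|y-x|\le2k$ and replace $q$ by $P$, at a cost of $O(\eta^2)$. Move the segment up to height $\tau k$. By (14), the integrand at $y+iu$ has modulus at most
$$
k^C\eta\,\phi(y-x)\exp(u^2/2-\tau ku).
$$
The top side contributes at most $k^C\eta e^{-\tau^2k^2/2}$, and the vertical sides at most $k^C\eta e^{-2k^2}$. The first integral in (16) is therefore $o(\eta/k)$.

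The real part of the second integral is a deterministic constant plus
$$
\frac An\sum_i\frac{\phi_x(y_i)\cos(ty_i)}{q(y_i)}.
$$
The function $q$ is deterministic, and the summands are bounded with variance at least $c/A$. By Berry–Esseen, the unconditional probability that this integral has modulus below $\eta/k$ is at most $C(1/k+\eta)$.

Call such an $x\in I_2$ *bad*. By Fubini's theorem and Markov's inequality, the bad points have total length $o(A)$ with probability tending to one. At every other $x\in I_2$,
$$
\log|g(x+it)|\ge\frac{t^2-k^2}{2}-\log(2k). \tag{17}
$$

**Step 3: counting zeros.** Every atom is a zero of $g$ of order at least two. Hence
$$
\tilde g(\zeta)=g(\zeta)\Big/\prod_{j=1}^K\tanh^2\frac{\pi(\zeta-x_j)}{4T}
$$
is bounded and analytic in the strip $|\operatorname{Im}\zeta|\le T$. On the boundary, $|\tilde g|=|g|$. The harmonic measure of the strip has exponential tails on the scale $k$, and $D/k=C'k^2$. Subharmonicity, (15) and $|\Gamma|\le2$ therefore give
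$$
\log|\tilde g(x+it)|\le\frac{T^2-k^2}{2}+C\log k\qquad(x\in I_3). \tag{18}
$$

Put $G(x)=-\log|\tanh(\pi(x+it)/(4T))|$. Since $t/T\ge1/2$, we have $0\le G(x)\le Ce^{-c|x|/k}$. Also $\int G=\pi(T-t)$. Indeed, by harmonicity the integral is linear in the height, and it equals $\pi T$ at height zero and $0$ at height $T$.

Subtracting (17) from (18), every $x\in I_3$ that is not bad satisfies
$$
2\sum_jG(x-x_j)\le\frac{T^2-t^2}{2}+C\log k .
$$
For all real $x$, Lemma E.2(b) bounds the left side by $Ck^2e^{-c\operatorname{dist}(x,I)/k}$. The bad points and the complement of $I_3$ thus contribute $o(Ak^2)$ to its integral. Integrating over $\mathbb R$,
$$
2\pi(T-t)K\le A(T^2-t^2)+o(Ak^2),
$$
so $K\le(1+3\tau/2+o(1))Ak/\pi$. Since $\tau$ is arbitrary, this and (13) prove that $K/(Ak)\to1/\pi$ in probability. ∎
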